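# Definable Nonexpansive Iterations Follow a Nonoscillating Curve, with Applications to the Algorithms of von Neumann and Dykstra

Claude

*Autonomous unpublished manuscript*

Let $T$ be a nonexpansive self-map of a finite-dimensional normed space, definable in an o-minimal structure. We show that every orbit of $T$ stays within bounded distance of one curve whose coordinates lie in a Hardy field. In particular, if $T$ has no fixed point, then its orbits escape in a definite direction. For definable closed convex sets in a Euclidean space, this applies to Dykstra's algorithm with two sets and to von Neumann's algorithm with finitely many. An example shows that the two algorithms can escape in different directions.

## 1. INTRODUCTION

Bauschke and Borwein [2] established a dichotomy for the algorithms of Dykstra and von Neumann on two closed convex sets. If the distance between the sets is attained, then the main sequence $(a_n)$ converges, at least weakly. Otherwise $\|a_n\|\to\infty$, while $a_n/n\to0$. Their Example 5.2 takes up the question of where the sequence goes in the second case: in infinite dimensions, $a_n/\|a_n\|$ may tend weakly to zero.

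Both algorithms are driven by the iteration of a nonexpansive map $T$, so the question belongs to a larger one: what do the orbits of $T$ look like when there is no fixed point? Pazy [12] proved that $T^nx/n$ converges in Hilbert space; for general norms this can fail even in finite dimensions [10]. When the limit is zero, it says nothing about direction. Bauschke, Douglas, and Moursi [3] conjectured that $T^nx/\|T^nx\|$ converges nevertheless. Ryu [13] found a counterexample.

More is known when $T$ has algebraic structure. For piecewise affine $T$, Kohlberg [9] found an invariant half-line, which describes all orbits up to $O(1)$. For the Shapley operator of a finite stochastic game, Bewley and Kohlberg [4] described the orbits by fractional powers of $n$, up to $O(\log n)$. Building on work of Neyman [11], Bolte, Gaubert, and Vigeral [5] treated all nonexpansive maps definable in an o-minimal structure. This class contains the semialgebraic maps, and also those built from them with exponentials and logarithms. They proved that $T^nx/n$ converges, which describes the orbits up to $o(n)$.

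In this paper we obtain Kohlberg's precision in the generality of [5]. If $T:\mathbb R^d\to\mathbb R^d$ is definable and nonexpansive for some norm, then there is a curve $\gamma$ with

$$\sum_n\|T\gamma(n)-\gamma(n+1)\|<\infty,\qquad\text{hence}\qquad T^nx=\gamma(n)+O(1)\quad\text{for every }x.$$

This curve does not oscillate: every definable real function of $t$, $\gamma(t)$, and finitely many derivatives of $\gamma$ is eventually monotone. The conjecture of [3] follows for definable maps. The proof gives no formula for $\gamma$.

Section 2 collects facts on Hardy fields and dissipative maps. In Section 3 we prove the theorem, first for differential equations and then for iterations. Two ideas are borrowed. The use of resolvents to improve approximate solutions is related to the use of discounted values in [4, 11]. The plan of realizing a missing limit of minimal complexity by an actual germ, so as to contradict the maximality of a Hardy field, comes from the work of Aschenbrenner, van den Dries, and van der Hoeven [1] on algebraic differential equations. We do not use their theorems. Section 4 returns to the two algorithms, and Section 5 treats more than two sets.

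Throughout, $\mathcal R$ is an o-minimal expansion of the real field, and *definable* means definable in $\mathcal R$ with real parameters. By Speissegger [14], adding $\exp$ preserves o-minimality, so we assume that $\exp$ is definable. We freely use the following facts [6, 8], which also hold in elementary extensions of $\mathcal R$:

- the monotonicity theorem, the mean value theorem, and definable choice;
- $C^m$ cell decomposition, in the form that a definable function agrees on each cell with a definable $C^m$ function on an open set;
- the fibre dimension formula, and the fact that the frontier $\overline E\setminus E$ of a nonempty definable set $E$ has smaller dimension than $E$.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$. *Integrable* means integrable near $+\infty$.

## 2. ANALYTIC PRELIMINARIES

An *$\mathcal R$-Hardy field* is a set $H$ of germs at $+\infty$ of real $C^1$ functions which contains the identity $t$, is closed under differentiation, and contains $f(h)$ whenever $h\in H^m$ and $f:\mathbb R^m\to\mathbb R$ is definable.

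Taking for $f$ an indicator function, we see that $h(t)$ eventually stays inside or outside any given definable set. Thus $H$ is an ordered field whose elements are eventually monotone. By definable choice, $H$ is an elementary extension of $\mathcal R$; see [7, Sect. 5]. More precisely, a first-order statement about $h$ holds in $H$ if and only if it holds for $h(t)$ for all large $t$. We call this *transfer*.

A set $E=\{\xi\in H^j:(h,\xi)\in\widehat E\}$, with $\widehat E$ definable, is called *$H$-definable*. It has real fibres $E_t=\{\xi\in\mathbb R^j:(h(t),\xi)\in\widehat E\}$. Likewise, an $H$-definable map $g$ has real versions $g_t$.

The germs of definable functions form an $\mathcal R$-Hardy field, so Zorn's lemma provides a maximal one. **From now on, $H$ is a maximal $\mathcal R$-Hardy field.**

For scalars or vectors over $H$, or over an elementary extension, we write $f\preceq g$ if $|f|\le C|g|$ for some real $C$, and $f\prec g$ if $|f|\le\varepsilon|g|$ for every real $\varepsilon>0$. We put $s^\dagger:=s'/s$.

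**LEMMA 2.1.** *Let $f,s,\sigma\in H$ with $s,\sigma\to+\infty$.*

(i) $\lim f/s=\lim f'/s'$ *in* $[-\infty,+\infty]$.

(ii) *If $f$ is bounded, then $f'$ is integrable. If $f$ is integrable, then $f\prec s'$ and $f\prec s^\dagger$.*

(iii) *If $\sigma\prec s$, then $0<\sigma^\dagger<s^\dagger$.*

*Proof.* Every element of $H$ is eventually monotone and so has a limit. Hence (i) is l'Hôpital's rule. Part (ii) follows because $s'$ and $s^\dagger$ are not integrable. For (iii), differentiate $\log\sigma$ and $\log(s/\sigma)$, which tend to $+\infty$. ∎

**LEMMA 2.2.** *Let $\xi$ be the germ of a $C^1$ curve in $\mathbb R^j$ with $\xi'(t)=G_t(\xi(t))$, where $G$ is $H$-definable. Suppose that for every $H$-definable $E\subseteq H^j$, either $\xi(t)\in E_t$ for all large $t$ or $\xi(t)\notin E_t$ for all large $t$. Then $\xi\in H^j$. In particular, $H$ contains the antiderivatives of its elements.*

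*Proof.* Consider the germs $f(h,\xi)$ with $f$ definable and $h\in H^m$. By hypothesis, $(h(t),\xi(t))$ eventually stays in one cell of a $C^1$ decomposition for $f$. So $f(h,\xi)$ is $C^1$, and by the chain rule its derivative has the same form. These germs therefore form an $\mathcal R$-Hardy field containing $H$, which must equal $H$.

If $\xi'\in H$, then $\xi-h$ is eventually monotone, and so eventually of constant sign, for each $h\in H$. The hypothesis holds because $H$-definable subsets of $H$ are finite unions of points and intervals. ∎

A map $F:(0,\infty)\times\mathbb R^d\to\mathbb R^d$ is *dissipative* if

$$\|y-z\|\le\|y-z-\lambda(F(t,y)-F(t,z))\|\qquad(t,\lambda>0;\ y,z\in\mathbb R^d).$$

The *residual* of a $C^1$ curve $y$ is $\operatorname{res}(y):=|y'-F(t,y)|$. The next lemma is standard.

**LEMMA 2.3.** *Let $F$ be continuous and dissipative. There is a real $c\ge1$ with the following properties.*

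(i) *For $t,k>0$, the map $y\mapsto y-F(t,y)/k$ is a bijection whose inverse is $c$-Lipschitz for $|\cdot|$.*

(ii) *For $C^1$ curves $y,z$ and $t\ge t_0$,*

$$|y(t)-z(t)|\le c\,|y(t_0)-z(t_0)|+c\int_{t_0}^t(\operatorname{res}(y)+\operatorname{res}(z)).$$

*Proof.* The map in (i) is continuous and does not decrease $\|\cdot\|$-distances. Its range is therefore closed, and it is open by invariance of domain. For (ii), let $u:=y-z$ and $e:=u'-F(t,y)+F(t,z)$. Dissipativity gives $\|u(t)\|\le\|u(t-\lambda)\|+\lambda\|e(t)\|+o(\lambda)$, so $\|u\|'\le\|e\|$ almost everywhere. The constant $c$ comes from the equivalence of the two norms. ∎

## 3. THE MAIN RESULT

Let $F$ be continuous, dissipative, and definable. For $y\in H^d$ we abbreviate $F(t,y)$ to $F(y)$. We want to find $y\in H^d$ with integrable residual. Until the end of the proof of Theorem 3.8, we assume the contrary:

$$\operatorname{res}(y)\text{ is not integrable for any }y\in H^d.\tag{$*$}$$

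We shall see that approximate solutions in $H^d$ can then be improved forever. They determine a shrinking family of cubes, and we take a set of least dimension that meets all of these. Such a set can be made nearly invariant. A trajectory on it will satisfy the hypothesis of Lemma 2.2, although it cannot belong to $H^d$.

Define the set of attainable error scales by

$$\mathcal S:=\{s\in H: s\to+\infty\text{ and }\operatorname{res}(y)\preceq s'\text{ for some }y\in H^d\}.$$

By $(*)$, $\mathcal S$ contains the antiderivatives of every $\operatorname{res}(y)$, $y\in H^d$. If $s\in\mathcal S$, then $\mathcal S$ contains every positive $f\in H$ with $s\preceq f$, and in particular all positive real multiples of $s$.

The letters $s,\sigma$ will denote elements of $\mathcal S$. "For small $s$" means "for all $s\prec s_0$, for some $s_0\in\mathcal S$."

**LEMMA 3.1.** *For each $s$ there is $y_s\in H^d$ with $\operatorname{res}(y_s)\prec s'$. Moreover:*

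(i) *for each $s$ there is $\sigma\prec s$;*

(ii) *if $\sigma\preceq s$, then $y_\sigma-y_s\prec s$ and $y_\sigma'-y_s'\prec s'$;*

(iii) *no $y\in H^d$ satisfies $\operatorname{res}(y)\preceq s'$ for all $s$.*

*Proof.* Take $z\in H^d$ with $\operatorname{res}(z)\preceq s'$, and put $k:=s^\dagger$. By Lemma 2.3(i) and transfer, there is $y_s\in H^d$ with

$$y_s-F(y_s)/k=z-z'/k,\qquad |y_s-z|\le c\operatorname{res}(z)/k\preceq s.$$

Write $y_s=z+su$ with $u$ bounded. Then $F(y_s)=z'+s'u$. By Lemma 2.1(ii), $y_s'-F(y_s)=su'\prec ss^\dagger=s'$.

For (i), let $\sigma$ be an antiderivative of $\operatorname{res}(y_s)$. Part (ii) follows from Lemmas 2.3(ii) and 2.1(i). If $y$ violated (iii), an antiderivative of $\operatorname{res}(y)$ would violate (i). ∎

Fix these $y_s$ and put

$$W_s:=\{y\in H^d:|y-y_s|\le s\},\qquad Z_s:=\{y\in W_s:|F(y)-y_s'|\le s'\}.$$

These sets are $H$-definable. By Lemma 3.1(ii), for $\sigma\prec s$,

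$$y-y_\sigma\preceq\sigma\ \Rightarrow\ y\in W_s;\qquad y-y_\sigma\preceq\sigma,\ \ F(y)-y_\sigma'\preceq\sigma'\ \Rightarrow\ y\in Z_s.\tag{1}$$

This remains true in elementary extensions of $H$. In particular, both families are directed downward. If $y\in Z_s$, then $y'-y_s'\preceq s'$, so $\operatorname{res}(y)\preceq s'$. Hence **no point of $H^d$ lies in every $Z_s$.**

Two of the steps below depend on whether $\mathcal S$ is closed under $\log$. When it is not, the following lemma suffices for both.

**LEMMA 3.2.** *If $\mathcal S$ is not closed under $\log$, then there are $\kappa,k\in H$ such that $0<\kappa\le s^\dagger\le k$ and $\kappa s/k\in\mathcal S$ for small $s$.*

*Proof.* Suppose first that $\sqrt{s_0}\notin\mathcal S$ for some $s_0\in\mathcal S$. Then $\sqrt{s_0}\prec s\prec s_0$ for small $s$, and we take $k:=s_0^\dagger$, $\kappa:=k/2$.

Otherwise $\mathcal S$ is closed under square roots. Choose $s_0\in\mathcal S$ with $r:=\log s_0\notin\mathcal S$, and take $k:=s_0^\dagger=r'$, $\kappa:=r^\dagger$. For $s\prec s_0$ we have $r\prec\sqrt s$. Thus $\kappa\le s^\dagger\le k$ and $\sqrt s\prec s/r=\kappa s/k$. ∎

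Let $j$ be the least dimension of an $H$-definable subset of $H^d$ that meets every $W_s$.

**LEMMA 3.3.** *Let $(E_s)$ be either $(W_s)$ or $(Z_s)$, and suppose that some $H$-definable set of dimension at most $j$ meets every $E_s$. Then there are a coordinate projection $\pi:H^d\to H^j$ and an $H$-definable map $g$ into $H^d$ with the following properties, where the sets $Q_s:=\pi W_s$ are called boxes.*

(i) *On some box, $g$ is $C^1$, $\pi g(\xi)=\xi$, and the partial derivatives of $g$ are bounded by $1$.*

(ii) *$g(\pi y_s)-y_s\prec s$ for small $s$.*

(iii) *Every $H$-definable subset of $H^j$ contains or misses some box.*

(iv) *For each $s$, the map $g$ sends some box into $E_s$.*

*Proof.* The given set is a finite union of sets of dimension less than $j$ and of graphs $g(U)$, where $U\subseteq H^j$ is open and $g$ is a $C^1$ section of a coordinate projection with partial derivatives bounded by $1$. To see this, split the $j$-dimensional $C^1$ cells according to which $j\times j$ minor of a tangent basis has the largest modulus. Then decompose again with those coordinates first, and use Cramer's rule.

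By directedness, one piece meets every $E_s$. By the minimality of $j$ it is a graph $g(U)$, and its frontier misses some $W_{s_1}$. Take $s_0\prec s_1$ and $\xi_0\in U$ with $g(\xi_0)\in W_{s_0}$. Suppose a segment in $Q_{s_0}$ starting at $\xi_0$ leaves $U$. At the first exit, $g$ has a limit within $2js_0$ of $g(\xi_0)$. This limit is a frontier point in $W_{s_1}$, which is impossible. So $Q_{s_0}\subseteq U$, and (i) holds.

Let $\sigma\prec s\prec s_0$ and pick $\xi$ with $g(\xi)\in W_\sigma$. Then $g(\xi)-y_s\prec s$ and $\xi-\pi y_s\prec s$. Since $g$ is $j$-Lipschitz on $Q_{s_0}$, we get (ii). It follows from (ii) and (1) that $g(Q_\sigma)\subseteq W_s$ whenever $\sigma\prec s$ is small.

Let $E\subseteq H^j$ be $H$-definable. The set $g(U\cap\operatorname{bd}E)$ has dimension less than $j$, so it misses some $W_s$. Thus $\operatorname{bd}E$ misses a box. Boxes are definably connected, which gives (iii). Finally, $g^{-1}(E_s)$ meets every box, so it contains one. ∎

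Given such $\pi$ and $g$, we say that an $H$-definable property holds *generically* if it holds on some box. By (iii), it is enough that it hold at some point of every box.

Cell decomposition and (iii) show that every $H$-definable function $f$ is generically $C^1$, even jointly: $(t,\xi)\mapsto f_t(\xi)$ is $C^1$ for large $t$ and $\xi$ in the fibre of a suitable box. The derivative $\partial_tf$ is $H$-definable, and for $\xi\in H^j$ in that box,

$$f(\xi)'=\partial_tf(\xi)+\nabla f(\xi)\,\xi'.\tag{2}$$

Let $K$ be the field of $H$-definable functions on boxes, modulo generic equality. By (iii) and definable choice, $K$ is an elementary extension of $H$: a first-order statement about such functions holds in $K$ exactly when it holds generically for their values. We regard $g$ as a point of $K^d$. If $j=0$, then $K=H$. Put

$$\Gamma_0:=\{r\in K:|r|\le s\text{ for all }s\},\qquad\Gamma_1:=\{r\in K:|r|\le s'\text{ for all }s\},$$

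and $\Delta:=\{k\in K:k>0,\ k\notin\Gamma_1\}$.

Both $\Gamma_0$ and $\Gamma_1$ are convex additive groups. The first contains $\mathbb R$ but no $s$. The second contains all integrable elements of $H$ but no $s'$. Neither has a supremum in $K$, so o-minimality gives two *overspill* principles:

- A $K$-definable set containing a final segment of $\Gamma_0$ contains an interval that extends this segment to some $s$.
- A $K$-definable set containing an initial segment of $\Delta$ contains an interval that extends this segment to some positive element of $\Gamma_1$.

If $\mathcal S$ is closed under $\log$, then it is also closed under square roots. In that case $\Gamma_0$ is a ring closed under $\exp$, and $\Gamma_0\Gamma_1\subseteq\Gamma_1$ because $\sqrt s\,(\sqrt s)'=s'/2$. Also, the elements $s^\dagger=(\log s)'$ then form a coinitial subset of $\Delta$.

**LEMMA 3.4.** *Let $f\in K$ and $0<\lambda\in H$. If $|f|\le\lambda s$ for all $s$, then $|\partial_if|\le\lambda$ for $i=1,\dots,j$.*

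*Proof.* Otherwise $|\partial_if|>\lambda$ on some box $Q_{s_0}$. Let $\sigma\prec s\prec s_0$, and choose $\xi\in Q_\sigma$ with $|f(\xi)|\le\lambda\sigma$. Moving at most $\sigma$ parallel to the $i$th axis, we reach a zero of $f$ in $Q_s$. So $f$ vanishes somewhere in every box, hence generically. This contradicts $|\partial_if|>\lambda$. ∎

**LEMMA 3.5.** *Suppose $\mathcal S$ is closed under $\log$. Let $r\ge0$ be a $K$-definable function with values in $\Gamma_0$ on an initial segment of $\Delta$. Then, on some initial segment of $\Delta$, $r$ is bounded by a single element of $\Gamma_0$.*

*Proof.* Suppose not. By the monotonicity theorem, $r$ is a decreasing bijection from an initial segment of $\Delta$ onto a final segment of $\Gamma_0$. Let $\rho\mapsto k(\rho)$ be its inverse, and put

$$\psi(\rho):=-\frac{d}{d\rho}\log k(\rho)\ge0.$$

On a final segment $J$ of $\Gamma_0$, the function $\psi$ is defined, continuous, and monotone.

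Fix $s$. The germ $s'/s^2$ is integrable, so $s'/s^2<k(\rho)\le s'/s$ for all sufficiently large $\rho\in\Gamma_0$. There $\log k$ varies by at most $\log s$. By the mean value theorem on intervals of length $1$,

$$\psi\le s\text{ on a cofinal subset of }\Gamma_0.\tag{3}$$

We claim that $\psi$ has values in $\Gamma_0$ on a final segment. If $\psi$ is nondecreasing, this follows from (3). If it is nonincreasing and the claim fails, then $\psi(\rho)>\rho$ on $J$. By overspill, this inequality and the monotonicity persist up to some $s$. Then $\psi\ge\psi(s)>s$ on $J$, contrary to (3).

By the claim and the mean value theorem, there is $\rho_0\in J$ such that $\log(k(\rho_0)/k(\rho))\in\Gamma_0$ for all $\rho\ge\rho_0$ in $\Gamma_0$. Hence $k(\rho_0)/k(\rho)\in\Gamma_0$. Now choose $s$ with $s^\dagger\le k(\rho_0)$, and then $\rho$ with $k(\rho)\le(\log s)^\dagger=s^\dagger/\log s$. The quotient is at least $\log s\in\mathcal S$, a contradiction. ∎

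The next lemma is the central step. It says that controlling the velocity as well as the position costs no additional dimension.

**LEMMA 3.6.** *Some $H$-definable set of dimension at most $j$ meets every $Z_s$. Consequently, $j\ge1$.*

*Proof.* Apply Lemma 3.3 to $(W_s)$, and let $\varepsilon:=1/(28c)$. By parts (i) and (iii) of that lemma, there are a real matrix $M$ and a box $Q_{s_0}$ on which $g$ is jointly $C^1$ and $\nabla g-M$ has operator norm at most $\varepsilon$.

For $\xi\in Q_{s_0}$, $v\in H^j$, and $0<k\in H$, let $y(\xi,v,k)$ be the solution $y$ of

$$y-\frac{F(y)}k=g(\xi)-\frac{\partial_tg(\xi)+\nabla g(\xi)v}k.\tag{4}$$

The map $\Phi(\xi,v,k):=\pi y(\xi,v,k)-\xi$ sends a set of dimension $2j+1$ into $H^j$. By the fibre dimension formula, there is $w\in H^j$ with $|w|\le1$ and $\dim\Phi^{-1}(w)\le j+1$. Thus

$$\mathcal Y:=\{(\xi,k,y(\xi,v,k)):\Phi(\xi,v,k)=w\}$$

has dimension at most $j+1$. For $k\ge s^\dagger$ put

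$$Z_{k,s}:=\{y\in W_s:|F(y)-y_s'|\le ks\}.$$

For $\sigma\prec s$ we have $Z_{k,\sigma}\subseteq Z_{k,s}$.

*Step 1. For small $s$ and all $k\in H$ with $k\ge s^\dagger$, there is $(\xi,k,y)\in\mathcal Y$ with $\xi\in Q_s$ and $y\in Z_{k,s}$.*

Let $\xi_0:=\pi y_s$. For $\xi=\xi_0+u\in Q_s$, put

$$v:=\xi_0'+ku,\qquad e:=g(\xi)-g(\xi_0)-Mu.$$

Then $|u|\le s$ and $|e|\le\varepsilon s$. Lemma 2.1(i) gives $|u'|\le2s'$ and $|e'|\le2\varepsilon s'$. By (2), the right side of (4) equals

$$\Big(g(\xi_0)-\frac{g(\xi_0)'}k\Big)+\Big(e-\frac{e'}k\Big)+(M-\nabla g(\xi))\Big(u-\frac{u'}k\Big).$$

Since $s'/k\le s$, each of the last two terms has norm at most $3\varepsilon s$. The first term differs from $y_s-F(y_s)/k$ by a quantity $\prec s$, by Lemmas 3.3(ii), 2.1(i), and 3.1. So the whole expression is within $7\varepsilon s$ of $y_s-F(y_s)/k$.

For $y:=y(\xi,v,k)$, Lemma 2.3(i) and (4) now yield

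$$|y-y_s|\le7c\varepsilon s=s/4,\qquad|F(y)-F(y_s)|\le14c\varepsilon ks=ks/2.$$

Hence $y\in Z_{k,s}$. Moreover, the continuous $H$-definable map

$$\xi\mapsto\pi y\big(\xi,\ \xi_0'+k(\xi-\xi_0),\ k\big)-w$$

sends $Q_s$ into itself. By Brouwer's theorem and transfer it has a fixed point. This proves Step 1.

*Step 2. Passage to $K$.*

Let $Y\subseteq K\times K^d$ be the fibre of $\mathcal Y$ over the class of the identity map in $K^j$. The points of $H^j$ over which $\mathcal Y$ has a fibre of dimension greater than $1$ form a set of dimension less than $j$, and such a set contains no box. So $\dim Y\le1$, and the fibre $Y_k$ is finite for all but finitely many $k$.

Let $k\in H$ and $k\ge s^\dagger$. Step 1, applied to all small $\sigma\prec s$, shows that every box contains a point $\xi$ over which the fibre $\mathcal Y_{\xi,k}$ meets $Z_{k,s}$. Hence $Y_k$ meets $Z_{k,s}$ in $K^d$. If $Y_k$ is finite, then by directedness it contains a point $y$ such that

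$$|y-y_\sigma|\le\sigma,\qquad|F(y)-y_\sigma'|\le k\sigma\qquad\text{for small }\sigma.\tag{5}$$

*Step 3. Some point of $K^d$ lies in every $Z_s$.*

*Case 1: $\mathcal S$ is not closed under $\log$.* Take $\kappa,k$ from Lemma 3.2. After multiplying $k$ by a positive integer, we may assume that $Y_k$ is finite. Apply (5) with $\sigma:=\kappa s/k$, for which $k\sigma\le s'$. We get $y-y_s\preceq s$ and $F(y)-y_s'\preceq s'$ for small $s$. Now use (1).

*Case 2: $\mathcal S$ is closed under $\log$.* The finite fibres of $Y$ are enumerated by finitely many $K$-definable functions. One of them, $k\mapsto y(k)$, satisfies (5) for all $k$ in a coinitial subset $\Delta_0$ of $\Delta$. Put $f(k):=F(y(k))$. By (5),

$$y(k)-g\in\Gamma_0^d,\qquad\frac{f(k)-f(\tilde k)}{k-\tilde k}\in\Gamma_0^d\qquad(k,\tilde k\in\Delta_0,\ \tilde k\le k/2).$$

On an initial segment of $\Delta$, the coordinates of $y(k)$ and of $df/dk$ are continuous and monotone. By the mean value theorem and the convexity of $\Gamma_0$, the function

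$$r(k):=|y(k)-g|+|df/dk|$$

has values in $\Gamma_0$ on an initial segment. Lemma 3.5 bounds it on an initial segment by some $r_0\in\Gamma_0$. By overspill, $f$ is $C^1$ and $r\le r_0$ on an interval $[k_*,k^*]$ with $0<k_*\in\Gamma_1$ and $k^*\in\Delta$.

Given $s$, pick $k\in\Delta_0$ with $k\le\min\{k^*,s^\dagger\}$. Then $|f(k_*)-f(k)|\le kr_0\le s'$, and (5) gives $f(k)-y_s'\prec s'$. Also $|y(k_*)-y_s|\le r_0+s\le2s$. By (1), $y(k_*)$ lies in every $Z_s$.

The point found in Step 3 is represented by an $H$-definable map on a box. Its image has dimension at most $j$ and meets every $Z_s$. If $j=0$, this image is a point of $H^d$ lying in every $Z_s$, which is impossible. ∎

We can now apply Lemma 3.3 to $(Z_s)$. **From here on, $\pi$, $g$, the boxes, $K$, and $\Gamma_0,\Gamma_1$ refer to this second application.** Since $j\ge1$, Lemma 3.3(iii), applied to singletons, shows that

$$\text{no point of }H^j\text{ lies in every box.}\tag{6}$$

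Define the reduced vector field $G(\xi):=\pi F(g(\xi))$.

**LEMMA 3.7.** *There is a positive $\kappa\in H$ such that $\kappa\le s^\dagger$ for small $s$, and $\kappa s\notin\Gamma_1$ for all $s$.*

*Proof.* If $\mathcal S$ is not closed under $\log$, take $\kappa$ from Lemma 3.2. For small $s$, the element $\sigma:=\kappa s/k$ satisfies $\sigma'\le k\sigma=\kappa s$, so $\kappa s\notin\Gamma_1$.

Now let $\mathcal S$ be closed under $\log$, and suppose the lemma fails. Every positive $\lambda\in H\cap\Gamma_1$ satisfies $\lambda\le s^\dagger$ for all $s$. Therefore

$$\text{for each positive }\lambda\in H\cap\Gamma_1\text{ there is }s\text{ with }\lambda s\in\Gamma_1.\tag{7}$$

Call $f\in K$ *steady* if for every $s$ there is $f_s\in H$ with $|f-f_s|\le s'$.

*Claim. Every steady $f$ lies in $H+\Gamma_1$.*

Adding an element of $\Gamma_1$ preserves steadiness. So we may assume that $f$ depends on as few coordinates as possible within its coset. Let $\Lambda:=\max_i|\partial_if|$; generically the maximum is attained at a fixed index. If $\Lambda=0$, then $f\in H$. So let $\Lambda>0$.

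We have $\Lambda\in\Gamma_1$. Otherwise, on some box, one partial derivative would exceed some $s'$ in modulus while $|f-f_s|\le s'$. This is impossible, because boxes contain segments of length $3$ parallel to each axis.

Suppose that $|\partial_i\log\Lambda|>1/s$ for some fixed $i$ and all $s$. Then $f$ depends on the $i$th coordinate, and $r:=1/|\partial_i\log\Lambda|\in\Gamma_0$. Lemma 3.4 gives $|\partial_ir|\le1/2$. Thus, on some box, $\partial_i(r\Lambda)$ has constant sign and

$$|\partial_i(r\Lambda)|\ge\Lambda/2\ge|\partial_if|/2.$$

From a point $\xi$ of this box, move parallel to the $i$th axis, in the direction in which $r\Lambda$ decreases, until a face of the box is reached. Since $r\Lambda>0$, the function $f$ changes by at most $2r(\xi)\Lambda(\xi)$. But $2r\Lambda\in\Gamma_1$. So fixing the $i$th coordinate at that face yields a member of the same coset which depends on fewer coordinates, a contradiction.

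Hence there is $s_0$ with $|\partial_i\log\Lambda|\le1/s_0$ for all $i$. On a small box, $\Lambda$ then varies by a factor of at most $2$, so $\Lambda\le\lambda\le4\Lambda$ for some $\lambda\in H$. By (7), $\lambda s\in\Gamma_1$ for small $s$. Since $f$ varies by at most $2j\lambda s$ on $Q_s$, the claim follows.

By Lemma 3.3(iv), $|G-\pi y_s'|\le s'$ for all $s$, so the coordinates of $G$ are steady. The claim provides $b\in H^j$ with $b-\pi y_s'\preceq s'$ for all $s$. An antiderivative $\xi\in H^j$ of $b$ satisfies $\xi-\pi y_s\preceq s$ for all $s$. It therefore lies in every box, contrary to (6). ∎

**THEOREM 3.8.** *Let $F:(0,\infty)\times\mathbb R^d\to\mathbb R^d$ be continuous, definable, and dissipative for some norm. Then there is $\gamma\in H^d$ such that $\gamma'-F(t,\gamma)$ is integrable. Every solution of $y'=F(t,y)$ on a neighbourhood of $+\infty$ satisfies $y=\gamma+O(1)$.*

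*Proof.* The second assertion follows from the first by Lemma 2.3(ii). For the first, we derive a contradiction from $(*)$.

The failure of the graph of $g$ to be invariant is measured by

$$\nu(\xi):=\partial_tg(\xi)+\nabla g(\xi)G(\xi)-F(g(\xi)).$$

For $\xi\in H^j$ in a small box, put $e:=g(\xi)'-F(g(\xi))$. Then $\pi e=\xi'-G(\xi)$, so (2) gives $\nu(\xi)=e-\nabla g(\xi)\pi e$. If $g(\xi)\in Z_\sigma$, then $e\preceq\sigma'$, and hence $\nu(\xi)\preceq\sigma'$. By Lemma 3.3(iv), $\nu\in\Gamma_1^d$.

Take $\kappa$ from Lemma 3.7. Lemma 3.4 applies to the coordinates of $\nu$ with $\lambda:=\kappa/(2cj)$. So there is $s_0$ such that $g$ is jointly $C^1$ on $Q_{s_0}$, the map $\nu$ is $\kappa/(2c)$-Lipschitz there, and $\kappa\le s^\dagger$ for $s\prec s_0$.

For each $s\prec s_0$, choose $\sigma\prec s$ and $\xi_s\in H^j$ with $z_s:=g(\xi_s)\in Z_\sigma$. Then

$$\xi_s-\pi y_s\prec s,\qquad\operatorname{res}(z_s)\prec s',\qquad\nu(\xi_s)\prec s'.$$

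By transfer, for large $t$ and all real $\xi\in(Q_{s_0})_t$,

$$|\nu_t(\xi)|+\operatorname{res}(z_s)(t)\le\frac{s^\dagger(t)}{2c}\,|\xi-\xi_s(t)|+\frac{s'(t)}{4c}.\tag{8}$$

Let $\xi(t)$ be a real solution of $\xi'=G_t(\xi)$ that stays in $(Q_{s_0})_t$ on an interval starting at a large $t_0$. The curve $y(t):=g_t(\xi(t))$ has residual $|\nu_t(\xi(t))|$. Put $\delta:=|y-z_s|$, so that $\delta\ge|\xi-\xi_s|$. By Lemma 2.3(ii) and (8),

$$\delta(t)\le c\,\delta(t_0)+\int_{t_0}^t\Big(\frac{s^\dagger}2\,\delta+\frac{s'}4\Big).$$

Gronwall's inequality gives

$$|\xi(t)-\xi_s(t)|\le\delta(t)\le\frac{s(t)}2+c\,\delta(t_0)\sqrt{\frac{s(t)}{s(t_0)}}.\tag{9}$$

Fix one $s_1\prec s_0$, and start a solution at $\xi(t_0)=\xi_{s_1}(t_0)$ with $t_0$ large. By (9) with $s=s_1$, it remains in $(Q_{s_1})_t$, which lies in the interior of $(Q_{s_0})_t$. Hence it exists for all $t\ge t_0$.

Now apply (9) to this same solution, with an arbitrary $s\prec s_0$ and a suitably later starting time. We find that $\xi(t)\in(Q_s)_t$ for all large $t$. By Lemma 3.3(iii), $\xi$ satisfies the hypothesis of Lemma 2.2. So $\xi\in H^j$, and $\xi$ lies in every box. This contradicts (6). ∎

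We now drop assumption $(*)$ and pass to iterations.

**THEOREM 3.9.** *Let $T:\mathbb R^d\to\mathbb R^d$ be definable and nonexpansive for some norm $\|\cdot\|$. Then there is $\gamma\in H^d$ such that, for large $n_0$,*

$$\sum_{n\ge n_0}\|T\gamma(n)-\gamma(n+1)\|<\infty.$$

*For every $x$, the sequence $\|T^nx-\gamma(n)\|$ has a finite limit.*

*Proof.* The map $F:=T-I$ is dissipative, since

$$\|(1+\lambda)(y-z)-\lambda(Ty-Tz)\|\ge\|y-z\|.$$

Let $\gamma$ be given by Theorem 3.8. Comparing it with the constant curve $0$ in Lemma 2.3(ii), we get $\gamma\preceq t$. By Lemma 2.1, $\gamma'$ is bounded and $\gamma''$ is integrable. The residual of $\gamma$ is integrable and eventually monotone, so its values at the integers are summable. Therefore

$$\varepsilon_n:=\|T\gamma(n)-\gamma(n+1)\|\le\|F(\gamma(n))-\gamma'(n)\|+\int_n^{n+1}\|\gamma''\|$$

is summable. The last assertion follows from

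$$\|T^{n+1}x-\gamma(n+1)\|\le\|T^nx-\gamma(n)\|+\varepsilon_n.\qquad∎$$

**COROLLARY 3.10.** *Let $T$ be as in Theorem 3.9.*

(i) *There are $r\le d$, linearly independent $e_1,\dots,e_r\in\mathbb R^d$, and $h_1,\dots,h_r\in H$ tending to $+\infty$, with $h_r\prec\dots\prec h_1\preceq t$, such that*

$$T^nx=h_1(n)e_1+\dots+h_r(n)e_r+O(1)\qquad\text{for every }x.$$

(ii) *If $T$ has no fixed point, then $r\ge1$ and $T^nx/\|T^nx\|\to e_1/\|e_1\|$.*

(iii) *If $\varphi:\mathbb R^d\to\mathbb R$ is definable and Lipschitz, then $\varphi(T^nx)$ is the sum of a monotone sequence and a bounded one. In particular, the distance from $T^nx$ to a nonempty definable set either stays bounded or tends to infinity.*

*Proof.* (i) If $\gamma$ is bounded, take $r=0$. Otherwise put $h_1:=|\gamma|$ and $e_1:=\lim\gamma/h_1$. Then $\gamma-h_1e_1\prec h_1$, and this difference vanishes identically in a coordinate in which $e_1$ equals $\pm1$. Repeat with the difference. After at most $d$ steps the remainder is bounded, and the vectors obtained are linearly independent.

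(ii) A bounded $\gamma$ converges, and its limit is a fixed point by Theorem 3.9. So $r\ge1$, and (i) applies.

(iii) We have $\varphi(T^nx)=\varphi(\gamma(n))+O(1)$ and $\varphi(\gamma)\in H$. ∎

*Remarks 3.11.*

- Dividing by $n$ recovers the convergence of $T^nx/n$ proved in [5]. For piecewise affine $T$, Kohlberg's half-line [9] can serve as $\gamma$.
- For a zero-sum stochastic game with finitely many states, the $n$-stage value satisfies $nv_n=T^n0$, where the Shapley operator $T$ is nonexpansive for the maximum norm. If $T$ is definable, as it is for finite action sets, then each coordinate of $v_n$ is eventually monotone up to $O(1/n)$. For finite games, the approximation in [4] is more explicit, but its error is $O(\log n/n)$.
- Definability cannot be omitted [13]. Nor can $O(1)$ be replaced by $o(1)$. A screw motion of $\mathbb R^3$ has orbits with a bounded nonconvergent coordinate, whereas bounded elements of $H$ converge.

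## 4. THE ALGORITHMS OF VON NEUMANN AND DYKSTRA

Let $\|\cdot\|$ be a Euclidean norm, and let $A,B\subseteq\mathbb R^d$ be nonempty closed convex sets with projections $P_A,P_B$. Both algorithms start at $b_0:=x$. Von Neumann's algorithm is

$$a_n:=P_Ab_{n-1},\qquad b_n:=P_Ba_n.$$

Dykstra's algorithm, with $p_0:=q_0:=0$, is

$$\begin{aligned}a_n&:=P_A(b_{n-1}+p_{n-1}),&p_n&:=b_{n-1}+p_{n-1}-a_n,\\ b_n&:=P_B(a_n+q_{n-1}),&q_n&:=a_n+q_{n-1}-b_n.\end{aligned}$$

For either algorithm, $b_n-a_n$ converges, and $\|a_n\|\to\infty$ if the distance $d(A,B)$ is not attained [2, Theorems 3.8 and 4.8].

**THEOREM 4.1.** *Suppose $A$ and $B$ are definable. For either algorithm there is $\alpha\in H^d$ with*

$$a_n=\alpha(n)+O(1),\qquad b_n=\alpha(n)+O(1).$$

*Dykstra's auxiliary sequences $(p_n)$, $(q_n)$ also stay within bounded distance of curves in $H^d$. If $d(A,B)$ is not attained, then $a_n/\|a_n\|$ and $b_n/\|b_n\|$ converge to the same unit vector, which is a recession direction of both sets. For von Neumann's algorithm, $\alpha$ can be chosen independently of $x$.*

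*Proof.* The projections are definable. For von Neumann's algorithm, apply Theorem 3.9 to $P_BP_A$.

For Dykstra's algorithm, induction gives $b_n+p_n+q_n=x$. Hence $a_{n+1}=P_A(x-q_n)$ and $q_{n+1}=Tq_n$, where

$$Tq:=(I-P_B)\big(x-(I-P_A)(x-q)\big).$$

The maps $I-P_A$ and $I-P_B$ are nonexpansive, so Theorem 3.9 gives $q_n=\gamma(n)+O(1)$. Since $q_n-q_{n-1}=a_n-b_n$ is bounded, we may take $\alpha:=P_A(x-\gamma)\in H^d$. Then $p_n=x-\alpha(n)-\gamma(n)+O(1)$.

If $d(A,B)$ is not attained, then $\|\alpha\|\to\infty$. The curve $\alpha/\|\alpha\|\in H^d$ is bounded and so converges. Its limit is a recession direction of both sets because $a_n\in A$ and $b_n\in B$. ∎

Thus the behaviour in [2, Example 5.2] cannot occur for definable sets in a Euclidean space. The direction may, however, depend on the algorithm.

**EXAMPLE 4.2.** In $\mathbb R^2$, let

$$A:=\{(u,w):u>0,\ w\ge\delta+u^{-m}\},\qquad B:=\mathbb R\times\{0\},\qquad x:=0.$$

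For $\delta\ge0$ and $m>0$, the distance $\delta$ is not attained. For either algorithm, $a_n=(u_n,w_n)$ with $w_n=\delta+u_n^{-m}$ and $u_n\to\infty$. The normality condition for $P_A$ gives

$$u_n-u_{n-1}=m\,w_nu_n^{-m-1}\quad\text{(von Neumann)},\qquad u_n^{m+2}=m\sum_{k=1}^nw_k\quad\text{(Dykstra)}.$$

Computing the limit of $u_n^4-u_{n-1}^4$ in two cases, we obtain:

| | von Neumann | Dykstra |
|---|---|---|
| $\delta=0,\ m=1$ | $u_n^4/n\to4$ | $u_n^4/n\to4/3$ |
| $\delta=1,\ m=2$ | $u_n^4/n\to8$ | $u_n^4/n\to2$ |

Now take the product of these two problems in $\mathbb R^4$. Both algorithms act separately on the factors. The ratio of the two unbounded coordinates tends to $2^{1/4}$ for von Neumann's algorithm and to $(3/2)^{1/4}$ for Dykstra's. So the two algorithms can escape in different directions, even for a semialgebraic set and a subspace.

## 5. MORE THAN TWO SETS

Let $C_1,\dots,C_N$ be nonempty definable closed convex sets in Euclidean $\mathbb R^d$, with projections $P_1,\dots,P_N$. The von Neumann sequence is given by $x_0:=x$ and

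$$x_{kN+i}:=P_ix_{kN+i-1}\qquad(k\ge0,\ 1\le i\le N).$$

For such sets, the next theorem describes the divergent alternative in [2, Theorem 6.8].

**THEOREM 5.1.** *There are $\gamma_1,\dots,\gamma_N\in H^d$, independent of $x$, such that $x_{kN+i}=\gamma_i(k)+O(1)$. If $P_N\cdots P_1$ has no fixed point, then the whole sequence $x_n/\|x_n\|$ converges to a unit vector. This vector is independent of $x$ and is a recession direction of every $C_i$.*

*Proof.* Apply Theorem 3.9 to $T:=P_N\cdots P_1$, and put $\gamma_i:=P_i\cdots P_1\gamma$. This proves the first assertion. If $T$ has no fixed point, Corollary 3.10 shows that $\|x_{kN}\|\to\infty$ and that $x_{kN}/\|x_{kN}\|$ has a limit independent of $x$.

Fix points $z_i\in C_i$. When $x_{n+1}=P_ix_n$, we have

$$\|x_{n+1}-z_i\|^2+\|x_n-x_{n+1}\|^2\le\|x_n-z_i\|^2.\tag{10}$$

So one step increases the norm by at most a constant. The displacement over a full sweep is at most $\|Tx-x\|$. It follows that consecutive norms differ by $O(1)$. Then (10) gives $\|x_n-x_{n+1}\|^2=O(\|x_n\|)$, so all $N$ subsequences have the same limiting direction. This direction is a recession direction of $C_i$ because $x_{kN+i}\in C_i$. ∎

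*Remarks 5.2.*

- The parallel form of Dykstra's algorithm and the method of weighted projections [2, Theorems 6.1 and 6.4] are two-set algorithms in a product space. Theorem 4.1 therefore covers both, for any finite number of definable closed convex sets.
- Our results do not cover the cyclic form of Dykstra's algorithm for $N\ge3$. The proof of Theorem 4.1 rests on a nonexpansive recursion for a single auxiliary sequence, and we have no substitute for it in that case.
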